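\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Limits of $\varepsilon$-Nash equilibria in games with controlled jumps]{The limits of $\varepsilon$-Nash equilibria in stochastic differential games\\ with mean-field interaction and controlled jumps}
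\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a symmetric $n$-player game with mean-field interaction, on a finite horizon, in which each player controls her drift and the size of the jumps she makes at the rings of a Poisson clock. States and clocks are observed by all. The coefficients are bounded, Lipschitz and independent of time, the Brownian noise is additive and non-degenerate, and a jump reveals the jump control that produced it. We determine all limits in law of the empirical measure flows of closed-loop $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$. They are exactly the flows of what we call monitored equilibria. These are conditional McKean--Vlasov dynamics subject to a pointwise incentive constraint, which involves the value of a zero-sum game between one player and the population. No convexity, monotonicity or Markov property is assumed. Mean-field game solutions are monitored equilibria, but the converse fails: two games with the same mean-field game solutions can have different limits.
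\end{abstract}

\maketitle

\section{Introduction}
This paper identifies the large population limit of approximate Nash equilibria in a stochastic differential game whose players control the size of their jumps and observe each other. In general this limit is larger than the set of solutions of the mean-field game, and our aim is to describe it exactly.

Mean-field games (MFGs) go back to \cite{LL,HMC}. Their use as a model for games with many players rests on two statements. The first is that an MFG solution yields $\varepsilon_n$-Nash equilibria of the $n$-player games, with $\varepsilon_n\to0$. The second is that every such sequence of equilibria approaches MFG solutions, so that no equilibrium behaviour is lost in the limit. For controlled jumps, Benazzoli, Campi and Di Persio proved the first statement for solutions with a Lipschitz Markovian feedback \cite{BCDP1}, and they proved the existence of relaxed solutions in \cite{BCDP2}. We ask what replaces the second statement for closed-loop strategies, which allow the whole population to react to one player.\medskip

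In the $n$-player game, the state of player $i$ follows
\begin{equation}\label{eq:X}
dX^i_t=b(X^i_t,\mu^n_t,\gamma^i_t)\,dt+dW^i_t+\beta(X^i_{t-},\mu^n_{t-},\gamma^i_t)\,d\widetilde N^i_t,\qquad \mu^n_t=\frac1n\sum_{j=1}^n\delta_{X^j_t},
\end{equation}
where the $W^i$ are Brownian motions and the $\widetilde N^i$ are compensated Poisson processes of rate $\lambda$. She chooses $\gamma^i$, knowing the past of all states and clocks, so as to minimize
\begin{equation}\label{eq:J}
J^i(\gamma)=\E\Big[\int_0^Tf(X^i_t,\mu^n_t,\gamma^i_t)\,dt+g(X^i_T,\mu^n_T)\Big].
\end{equation}
A change of control has two effects. Between jumps it changes the drift $\bar b=b-\lambda\beta$, and the Brownian noise hides this. At the next ring of the clock it may change the jump, and everybody sees that. So each player is inspected at rate $\lambda$.

Both effects survive in the limit model. Let $X$ be the state of a representative player and $\mu$ its law given some common information. Let $Y$ be her expected remaining cost, and let $Z$ and $U$ be the integrands of $Y$ against her own Brownian and Poisson noises. Let $V(t,x,m)$ be the largest cost that a population with distribution $m$ can force on a player at $x$ from time $t$ on. Omitting the arguments $(X_t,\mu_t)$ of the coefficients, we require
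\begin{equation}\label{eq:IC}
f(\gamma_t)+\bar b(\gamma_t)\cdot Z_t+\lambda(Y_t+U_t)\le f(a)+\bar b(a)\cdot Z_t+\lambda V(t,X_t+\beta(a),\mu_t)\quad\text{for all actions }a.
\end{equation}
We also require that $\gamma_t$ minimize $f+\bar b\cdot Z_t$ among the actions that produce the same jump. A solution, with relaxed controls, will be called a \emph{monitored equilibrium}. In an MFG the last term of \eqref{eq:IC} would contain the player's own value function instead of $V$.

Our main result, Theorem \ref{thm:main}, states that the limits of closed-loop $\varepsilon_n$-Nash equilibria are exactly the monitored equilibria. Each of these is attained along the full sequence of population sizes, in pure strategies and without a correlation device. We assume that the coefficients are bounded and Lipschitz and that $\beta$ is one-to-one in the jump control. The theorem can be used in both directions. In Section \ref{sec:mfg} it gives convergence to the MFG for one game, and the failure of this convergence for another game with the same MFG solutions. We make no claim about exact, Markovian or subgame perfect equilibria, and we do not obtain a rate.\medskip

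We close with the earlier work on this problem. Limits of open-loop equilibria of diffusion games were described in \cite{Fischer,Lacker16}, and Markovian equilibria were treated through the master equation in \cite{CDLL}. The closest results are for drift control with non-degenerate noise. There Lacker \cite{Lacker20} proved that all closed-loop limits are weak MFG solutions, and converses were obtained by Lacker and Le Flem \cite{LLF} and by Djete \cite{Djete}. These proofs use that a deviation changes the law of the states by a Girsanov density, whereas a change of jump size has a singular part. Punishments are known to produce limits other than the MFG in ergodic games \cite{CR} and in some discrete games \cite{DGG}. To our knowledge, the closed-loop limit with controlled jump sizes has not been characterized before.

Several ideas come from elsewhere. The description of Nash payoffs by threats, when controls are observed, is in \cite{BCR}. Incentive constraints written on continuation values follow \cite{APS,Sannikov}, and \eqref{eq:IC} is a relative of the no-shirking condition of \cite{SS}. The mechanism of our example is that of the revision games of Kamada and Kandori \cite{KK}. The compactness argument follows \cite{Lacker16}, and approximating a zero-sum game by alternating moves is classical \cite{FS}.\medskip

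Section \ref{sec:game} sets up the $n$-player game and the limit model. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:mfg} compares monitored equilibria with MFG solutions.

\section{A symmetric $n$-player game and its limit model}\label{sec:game}

\subsection{The $n$-player game $G_n$ and the main assumptions}
Fix $T,\lambda>0$ and $d\ge1$. Let $\cP$ be the set of probability measures on $\R^d$ with finite second moment, with the quadratic Wasserstein distance $d_W$. An action is a pair $a=(\alpha,c)\in A=A_0\times A_1$, and we call $c$ the jump control. The following holds throughout the paper.

\begin{assump}\label{ass}
\begin{enumerate}
\item The sets $A_0$ and $A_1$ are nonempty compact subsets of Euclidean spaces, and the initial law $\chi$ belongs to $\cP$.
\item The functions $b,\beta\colon\R^d\times\cP\times A\to\R^d$, $f\colon\R^d\times\cP\times A\to\R$ and $g\colon\R^d\times\cP\to\R$ are bounded and Lipschitz.
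\item For all $(x,m)$, the vector $\beta(x,m,(\alpha,c))$ does not depend on $\alpha$ and is one-to-one in $c$.
\end{enumerate}
\end{assump}

A \emph{history} is a path of $(X^j,N^j)_{j\le n}$, where $n\ge2$. A \emph{strategy} is an $A$-valued Borel function of time and history whose value at $t>0$ depends only on the history on $[0,t)$. A \emph{profile} $\gamma$ is an $n$-tuple of strategies.

We solve \eqref{eq:X} in the weak sense. Take a space carrying independent variables $\xi^j$ with law $\chi$, Brownian motions $B^j$ and Poisson processes $N^j$ of rate $\lambda$. Let $(\cF_t)$ be their augmented filtration. Given a profile, the system
\[
X^j_t=\xi^j+B^j_t+\int_0^t\beta(X^j_{s-},\mu^n_{s-},\gamma^j_s)\,dN^j_s
\]
is solved pathwise, one ring after another. Set $\bar b=b-\lambda\beta$. Let $P^\gamma$ be the equivalent probability, given by Girsanov's theorem, under which the processes $W^j=B^j-\int_0^\cdot\bar b(X^j_s,\mu^n_s,\gamma^j_s)\,ds$ are independent Brownian motions. Then \eqref{eq:X} holds under $P^\gamma$, and $(W^j,\widetilde N^j)_{j\le n}$ has the predictable representation property \cite[Chapter III]{JS}. The cost \eqref{eq:J} is computed under $P^\gamma$. The history determines $(\xi^j,B^j,N^j)_{j\le n}$, so every predictable $A$-valued process can be played as a strategy.

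\begin{definition}
A profile $\gamma$ is an \emph{$\varepsilon$-Nash equilibrium} of $G_n$ if $J^i(\eta,\gamma_{-i})\ge J^i(\gamma)-\varepsilon$ for every player $i$ and every strategy $\eta$. Here $(\eta,\gamma_{-i})$ is obtained from $\gamma$ by substituting $\eta$ for $\gamma^i$.
\end{definition}

\begin{remark}
A constant invertible volatility can be reduced to the identity by a linear change of variables. If $\beta$ never vanishes, the clocks can be read from the states. The model of \cite{BCDP1} with unit volatility and time-independent data corresponds to a singleton $A_0$ and an uncontrolled $b$.
\end{remark}

\subsection{The associated limit model $G_\infty$}
We first describe what an infinite population can do, regardless of incentives. Controls are relaxed: the action at time $t$ has the law of $\gamma_t(u)$ for $u$ uniform in $[0,1]$. Integrals in $u$ are over $[0,1]$.

\begin{definition}\label{def:plan}
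A \emph{plan} started from $m\in\cP$ consists of a probability space with two filtrations $\cG_t\subset\cF_t$ satisfying the usual conditions, and of processes $(W,N,\gamma,X,\mu)$ with the following properties.
\begin{enumerate}
\item[(P1)] For each $t$, $\cF_t$ and $\cG_T$ are conditionally independent given $\cG_t$.
\item[(P2)] $W$ is an $\R^d$-valued white noise and $N$ is an independent Poisson measure on $[0,T]\times[0,1]$, with intensities $dt\,du$ and $\lambda\,dt\,du$. They are $(\cF_t)$-adapted, and their restriction to $(t,T]\times[0,1]$ is independent of $\cF_t\vee\cG_T$.
\item[(P3)] $\gamma_t(u)$ is an $(\cF_t)$-predictable $A$-valued field. The process $X$ is $(\cF_t)$-adapted, $X_0$ has law $m$ and is independent of $\cG_T$, and
\[
dX_t=\int\bar b(X_t,\mu_t,\gamma_t(u))\,du\,dt+\int W(dt,du)+\int\beta(X_{t-},\mu_t,\gamma_t(u))\,N(dt,du).
\]
\item[(P4)] The \emph{flow} $\mu$ is a continuous $\cP$-valued process, and $\mu_t$ is the law of $X_t$ given $\cG_T$.
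\end{enumerate}
The plan is \emph{deterministic} if $\cG_T$ is trivial.
\end{definition}

Given a plan, let
\[
\cC_t=\int_t^T\!\!\int f(X_s,\mu_s,\gamma_s(u))\,du\,ds+g(X_T,\mu_T),\qquad Y_t=\E[\cC_t\mid\cF_t],
\]
with $Y$ c\`adl\`ag. The Kunita--Watanabe decomposition gives square integrable predictable fields $Z,U$ and a martingale $R$, orthogonal to all integrals against $W$ and $\widetilde N=N-\lambda\,dt\,du$, such that
\begin{equation}\label{eq:Y}
dY_t=-\int f(X_t,\mu_t,\gamma_t(u))\,du\,dt+\int Z_t(u)\cdot W(dt,du)+\int U_t(u)\,\widetilde N(dt,du)+dR_t.
\end{equation}
By orthogonality and optional projection, bounded predictable fields $\theta$ (vector or scalar) satisfy
\begin{equation}\label{eq:dual}
\E\Big[\cC_0\!\iint\theta\cdot dW\Big]=\E\!\iint\theta\cdot Z\,du\,dt,\qquad
\E\!\iint\theta\,\cC_t\,dN=\E\!\iint\theta\,Y_t\,dN=\lambda\,\E\!\iint\theta\,(Y_t+U)\,du\,dt.
\end{equation}
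So $Y_t+U_t(u)$ is the expected remaining cost just after a prescribed jump.

Next we define the threat. Let $\cR_h(m)$ be the set of values $\mu_h$ of the flows of deterministic plans started from $m$. For a bounded Lipschitz function $v$ on $\R^d\times\cP$, set
\[
\sS_hv(x,m)=\sup_{m'\in\cR_h(m)}v(x,m'),\qquad
\sI_hv(x,m)=\inf_\gamma\E\Big[\int_0^hf(X_s,m,\gamma_s)\,ds+v(X_h,m)\Big].
\]
In the infimum, $X$ is the state of a single player who starts from $x$ and follows \eqref{eq:X} with $\mu^n$ frozen at $m$. The control is any predictable process, on any filtered space. The population and the player now move in turn:
\begin{equation}\label{eq:V}
V(t,\cdot,\cdot)=\lim_{k\to\infty}(\sS_h\sI_h)^kg,\qquad h=(T-t)/k.
\end{equation}
Proposition \ref{prop:V} will show that this limit exists and is bounded, Lipschitz in $(x,m)$ and $\frac12$-H\"older in $t$.

Let $H(x,m,a,z)=f(x,m,a)+\bar b(x,m,a)\cdot z$. For $a=(\alpha,c)$, define $\Gamma(t,x,m,a,y,z)=\max(\Gamma_0,\Gamma_1)$, where
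\begin{align*}
\Gamma_0&=H(x,m,a,z)-\min_{\alpha'\in A_0}H(x,m,(\alpha',c),z),\\
\Gamma_1&=H(x,m,a,z)+\lambda y-\min_{a'\in A}\big\{H(x,m,a',z)+\lambda V(t,x+\beta(x,m,a'),m)\big\}.
\end{align*}
Thus $\Gamma_0\ge0$ is the gain rate of the best hidden deviation, and $\Gamma_1$ is the gain rate of the best deviation that is punished at the next ring. The regularity of $V$ gives $0\le\Gamma\le C(1+|y|+|z|)$. If $\Gamma'$ denotes the value of $\Gamma$ at the primed arguments, it also gives
\begin{equation}\label{eq:Gamma}
|\Gamma-\Gamma'|\le C(1+|z|)\big(|t-t'|^{1/2}+|x-x'|+d_W(m,m')+|a-a'|\big)+C\big(|y-y'|+|z-z'|\big).
\end{equation}

\begin{definition}\label{def:me}
A \emph{monitored equilibrium} is a plan started from $\chi$ such that
\[
\Gamma\big(t,X_t,\mu_t,\gamma_t(u),Y_t+U_t(u),Z_t(u)\big)=0\qquad P\otimes dt\otimes du\text{-a.e.}
\]
\end{definition}

\subsection{$L^2$-estimates for the states and the empirical measure flow}
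\begin{notation}
The constant $C$ depends only on the data. For $\bx\in(\R^d)^n$, $\mu^\bx$ is the empirical measure of its coordinates. To study $V$ we need $G_n$ with other initial states and shorter horizons. We say that the initial states \emph{approach} $m$ in two cases: if they are i.i.d.\ with law $m$, or if they form a deterministic vector $\bx^n$ such that $x^{n,1}$ converges and $\mu^{\bx^n}\to m$ in $\cP$.
\end{notation}

\begin{lemma}\label{lem:est}
Let the initial states approach $m$. The following hold uniformly over all profiles.
\begin{enumerate}
\item[(i)] $\E\sup_{s\le r\le t}\big(|X^i_r-X^i_s|^2+d_W(\mu^n_r,\mu^n_s)^2\big)\le C(t-s)$.
\item[(ii)] For every $\varepsilon>0$ there is a compact subset of $\R^d\times\cP$, independent of $n$, which contains the whole path of $(X^1,\mu^n)$ with probability at least $1-\varepsilon$.
\item[(iii)] For a grid $t_k=kh$, $\limsup_n\E\max_k\sup_{t_k\le r\le t_{k+1}}d_W(\mu^n_r,\mu^n_{t_k})^2\le Ch$.
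\end{enumerate}
In particular $(\mu^n)$ is tight in the Skorokhod space $D([0,T];\cP)$, with continuous limit points. Every plan satisfies $\E[|X_t-X_s|^2\mid\cG_T]+d_W(\mu_s,\mu_t)^2\le C|t-s|$.
\end{lemma}

\begin{proof}
For $r\in[s,t]$, $|X^i_r-X^i_s|$ is at most
\[
\Theta^i_{s,t}=C(t-s)+\sup_{s\le r'\le t}|W^i_{r'}-W^i_s|+C(N^i_t-N^i_s).
\]
These variables are i.i.d., their law does not depend on the profile, and $\E(\Theta^i_{s,t})^2\le C(t-s)$. Since $d_W(\mu^n_r,\mu^n_s)^2\le\frac1n\sum_i(\Theta^i_{s,t})^2$, we get (i), and (iii) follows from the law of large numbers. By de la Vall\'ee-Poussin's lemma there is an increasing, continuous, superlinear $\Psi$ such that $\frac1n\sum_i\E\Psi\big((|X^i_0|+\Theta^i_{0,T})^2\big)$ is bounded. The sublevel sets of $m'\mapsto\int\Psi(|x|^2)\,dm'$ are compact in $\cP$, so Markov's inequality gives (ii). The bound for plans is proved like (i), conditionally on $\cG_T$.
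\end{proof}

\section{Limits of $\varepsilon$-Nash equilibria}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Convergence of flows is meant in law in $D([0,T];\cP)$.
\begin{enumerate}
\item[(a)] Let $\gamma^n$ be an $\varepsilon_n$-Nash equilibrium of $G_n$, with $\varepsilon_n\to0$. Every subsequence has a further subsequence along which $\mu^n$ converges to the flow of a monitored equilibrium, and $\frac1n\sum_iJ^i(\gamma^n)$ converges to its cost $\E Y_0$.
\item[(b)] For every monitored equilibrium there are $\varepsilon_n\to0$ and $\varepsilon_n$-Nash equilibria $\gamma^n$ of $G_n$, for all $n\ge2$, such that $\mu^n$ converges to its flow and $\max_i|J^i(\gamma^n)-\E Y_0|\to0$.
\end{enumerate}
\end{theorem}

We first pass from profiles to plans and back, ignoring incentives. These two passages let us identify $V$ as the limit of the $n$-player minmax values. We then show that the Nash property is measured by the integral of $\Gamma$, and that the vanishing of this integral is preserved by both passages.

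\subsection{From profiles to plans}

\begin{proposition}\label{prop:comp}
Let the initial states approach $m$, and let $\gamma^n$ be arbitrary profiles. Every subsequence has a further subsequence along which $\mu^n$ converges to the flow $\mu$ of a plan started from $m$, and $\frac1n\sum_iJ^i(\gamma^n)\to\E Y_0$. Almost every path of $\mu$ is the flow of a deterministic plan started from $m$.
\end{proposition}

\begin{proof}
\emph{Step 1: tightness.} Let $(\varphi_l)$ be a sequence of Lipschitz functions on $A$ which contains the constant $1$ and partitions of unity of arbitrarily small mesh. On $[0,T]\times A$ define
\[
\Lambda^i=\delta_{\gamma^i_t}(da)\,dt,\qquad\Pi^i=\delta_{\gamma^i_t}(da)\,dN^i_t,\qquad M^i=\delta_{\gamma^i_t}(da)\,dW^i_t,
\]
and let $M^i_l(t)=\int_0^t\varphi_l(\gamma^i_s)\,dW^i_s$. Put $\omega^i=(X^i,\Lambda^i,\Pi^i,(M^i_l)_l)$. This variable takes values in a Polish space, with the Skorokhod topology for $X^i$, the weak topology for the measures and the uniform topology for each $M^i_l$. Let $Q^n=\frac1n\sum_i\delta_{\omega^i}$, and let $\bi$ be an independent uniform index.

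The laws of $\omega^\bi$ are tight, by Aldous's criterion and because the masses of $\Lambda^\bi$ and $\Pi^\bi$ have fixed laws. They are the mean measures of the $Q^n$, so the $Q^n$ are tight too \cite{Sznitman}. Along a subsequence, $(Q^n,\omega^\bi,\mu^n)$ converges in law to some $(Q,\omega,\mu)$, where $\omega=(X,\Lambda,\Pi,(M_l)_l)$ has conditional law $Q$ given $Q$.

Let $\omega_{\le t}$ be $\omega$ stopped at $t$, and let $Q_{\le t}$ be its law under $Q$. The bound on $\E|X^\bi_t-X^\bi_s|^2$ passes to the limit, and the time marginal of $\Pi$ is a Poisson process. So at a fixed time, almost surely, $X$ has no jump and $\Pi$ has no atom. Hence $X_t$, $\omega_{\le t}$ and $Q_{\le t}$ are almost surely continuous functions of $(Q,\omega)$. In particular $\mu_t=Q\circ X_t^{-1}$, and $\mu_0=m$.

Let $(\cG_t)$ and $(\cF_t)$ be the usual augmentations of the filtrations generated by $Q_{\le t}$ and by $(Q_{\le t},\omega_{\le t})$. The law of $\omega_{\le t}$ given $Q$ is $Q_{\le t}$, which gives (P1). We have also obtained (P4).

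\emph{Step 2: martingales.} Let $\mathcal M$ be a component of one of the processes
\[
M_l,\qquad M_lM_{l'}^\top-\mathrm{Id}\int_0^\cdot\!\!\int\varphi_l\varphi_{l'}\,d\Lambda,\qquad\int_0^\cdot\!\!\int\varphi_l\,d(\Pi-\lambda\Lambda).
\]
Let $s<t$, and let $\psi$ be a bounded continuous function of $\omega_{\le s}$. The integral of $\psi\,(\mathcal M_t-\mathcal M_s)$ against $Q^n$ is an average of $n$ orthogonal variables with bounded second moments. So it tends to $0$ in $L^2$, and by uniform integrability the integral against $Q$ vanishes almost surely.

Countably many such tests show that these processes are martingales under almost every $Q$. They are therefore martingales for $(\cF_t\vee\cG_T)$. We can write $\Lambda=\Lambda_t(da)\,dt$ with a predictable kernel. Then $\Pi$ has compensator $\lambda\Lambda$, and the $M_l$ extend by isometry to a continuous martingale measure $M$ with intensity $\Lambda$.

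\emph{Step 3: integrals.} Let $\psi(r,x,m',a)$ be bounded, Lipschitz in $(x,m',a)$ and $\frac12$-H\"older in $r$. We claim that the integrals of $\psi(r,X^\bi_{r-},\mu^n_{r-},a)$ over $(s,t]\times A$, against $\Lambda^\bi$, $\Pi^\bi$ and $M^\bi$, converge in law to the corresponding limit integrals, jointly with $(Q^n,\omega^\bi,\mu^n)$.

Freeze the first three arguments of $\psi$ on a time grid of mesh $h$. Then replace $\psi(\cdot,a)$ by $\sum_l\psi(\cdot,a_l)\varphi_l(a)$, using a partition of unity of mesh $h$ and points $a_l$ in the supports. The resulting sums are almost surely continuous functions of $(\omega,\mu)$. By Lemma \ref{lem:est}(i) the error is $O(\sqrt h)$ in $L^2$, uniformly in $n$ and also in the limit. This proves the claim. It follows that the average costs converge and that
\[
X_t=X_0+\int_0^t\!\!\int\bar b(X_s,\mu_s,a)\,d\Lambda+M([0,t]\times A)+\int_0^t\!\!\int\beta(X_{s-},\mu_s,a)\,d\Pi.
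\]

\emph{Step 4: representation.} We use the construction of \cite{EKM}. Choose a predictable field $\gamma_t(u)$ which maps the Lebesgue measure to $\Lambda_t$. Let $k_t(a,du)$ be a predictable version of the conditional law of $u$ given $\gamma_t(u)=a$. Enlarge the space by an independent white noise $W'$ and by independent uniform variables. Use the latter to give each atom $(t,a)$ of $\Pi$ a mark $u$ with law $k_t(a,\cdot)$, and let $N$ be the resulting point measure of pairs $(t,u)$. For a Borel set $O\subset[0,1]$, put
\[
W([0,t]\times O)=\int_0^t\!\!\int k_s(a,O)\,M(ds,da)+\int_0^t\!\!\int\big(\one_O(u)-k_s(\gamma_s(u),O)\big)\,W'(ds,du).
\]
Add $W'$ and the marks, up to time $t$, to $\cF_t$. Property (P1) is preserved. In the filtration $(\cF_t\vee\cG_T)$, the brackets of $W$ are those of a white noise, and $N$ has compensator $\lambda\,dt\,du$. The L\'evy--Watanabe characterization gives (P2). The integrals of a predictable $\psi(t,a)$ against $\Lambda,\Pi,M$ equal those of $\psi(t,\gamma_t(u))$ against $du\,dt,N,W$, which gives (P3).

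The same construction under a fixed $Q$, outside a null set, gives a deterministic plan with flow $(Q\circ X_t^{-1})_t$.
\end{proof}

\subsection{From plans to profiles}

\begin{proposition}\label{prop:impl}
Consider a plan started from $m$, and initial states which approach $m$.
\begin{enumerate}
\item[(a)] If the initial states are i.i.d., there are profiles $\gamma^n$ such that $\mu^n$ converges to $\mu$ and $\max_i|J^i(\gamma^n)-\E Y_0|\to0$.
\item[(b)] If the plan and the initial states are deterministic, there are strategies for players $2,\dots,n$ such that $\E\,d_W(\mu^n_T,\mu_T)\to0$, uniformly over the strategies of player $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct profiles depending on a parameter $\varepsilon>0$. We write $o_\varepsilon(1)$ for a quantity which vanishes when $n\to\infty$ and then $\varepsilon\to0$. We write $\approx$ when the difference of the two sides is $o_\varepsilon(1)$ in $L^2$, uniformly in the indices. At the end we let $\varepsilon$ tend to $0$ slowly enough with $n$.

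\emph{Step 1: discretization of the plan.} Take integers $K,L\ge1/\varepsilon$, and set $h=T/K$ and $t_k=kh$. Consider the cells $(t_k,t_{k+1}]\times[j/L,(j+1)/L)$, for $0\le k<K$ and $0\le j<L$. For suitable $K$ and $L$, the field $(\gamma,Z,U)$ is within $\varepsilon$, in $L^2(P\otimes dt\otimes du)$, of a step field. Its value on the cell $(k,j)$ is a bounded $\cF_{t_k}$-measurable variable $(\hat a_{kj},\hat Z_{kj},\hat U_{kj})$, with $\hat a_{kj}\in A$. By increasing $L$, we may assume that $\hat a_{k0}$ is a fixed action $a_*$ and that $\hat Z_{k0}$ and $\hat U_{k0}$ vanish.

Let $W_{kj}$, $N_{kj}$ and $\widetilde N_{kj}$ be the masses that the noises give to the cell, and let $e_k=(W_{kj},N_{kj})_{j\ge1}$. Put $(x_k,m_k,y_k)=(X_{t_k},\mu_{t_k},Y_{t_k})$ and $r_k=R_{t_{k+1}}-R_{t_k}$. Write $f_{kj}=f(x_k,m_k,\hat a_{kj})$, and define $\bar b_{kj}$ and $\beta_{kj}$ in the same way. By (P3), \eqref{eq:Y} and Lemma \ref{lem:est},
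\begin{gather}
x_k\approx x_0+\sum_{l<k}\sum_{j\ge1}\Big(\frac hL\bar b_{lj}+W_{lj}+\beta_{lj}N_{lj}\Big),\label{eq:E1}\\
y_k+\sum_{l<k}\sum_{j\ge1}\frac hLf_{lj}\approx\hat M_k:=y_0+\sum_{l<k}\Big(r_l+\sum_{j\ge1}\big(\hat Z_{lj}\cdot W_{lj}+\hat U_{lj}\widetilde N_{lj}\big)\Big).\label{eq:E2}
\end{gather}
Let $D_k=(x_k,y_k,r_{k-1},(\hat a_{kj},\hat Z_{kj},\hat U_{kj})_j)$, omitting the undefined entries when $k=0$ or $k=K$. Let $\zeta_k=(D_0,e_0,\dots,e_{k-1},D_k)$, and let $\nu_k$ be the law of $\zeta_k$ given $\cG_T$. We record three facts.
\begin{itemize}
\item By (P1), $\nu_k$ is $\cF_{t_k}$-measurable. It determines $m_k$ and $\nu_0,\dots,\nu_{k-1}$, which are among its marginals.
\item By (P2), the law of $(\zeta_k,e_k)$ under $\nu_{k+1}$ is the product of $\nu_k$ and the law of $e_k$.
\item We have $\E[r_k\mid\nu_k,\zeta_k,e_k]=0$. Indeed, a bounded function of these variables is the sum of an $\cF_{t_k}$-measurable variable and of integrals over $(t_k,t_{k+1}]$ against $W$ and $\widetilde N$, and $R$ is orthogonal to such integrals.
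\end{itemize}

\emph{Step 2: the strategies.} Cut $(t_k,t_{k+1}]$ into $L$ consecutive intervals of length $h/L$, numbered from $0$. We call the first one \emph{idle} and the others \emph{active}. The players compute the Brownian motion of each player $j$ as $B^j-\int\bar b\,ds$, with $\bar b$ evaluated at the action prescribed to $j$. This is a function of the history, and it equals $W^j$ if $j$ obeys.

On the idle interval everybody plays $a_*$. The Brownian increment of player $n$ over this interval is converted by a Borel map into $n+1$ independent uniform variables. The first one is used to draw $\nu_k$ from its conditional law given $\nu_{k-1}$. The others are used to draw, for each $i$, a variable $D^i_k$ from the conditional law under $\nu_k$ of $D_k$ given $(\zeta_{k-1},e_{k-1})=(\zeta^i_{k-1},e^i_{k-1})$. On the $j$-th active interval player $i$ plays $\hat a^i_{kj}$. The increments of her two noises over the active intervals form $e^i_k$, which has the law of $e_k$.

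For $k=0$, we draw $\nu_0$ from its law and $D^i_0$ conditionally on its first entry $x^i_0$. In case (a) we take $x^i_0=\xi^i$. In case (b) we draw $x^i_0$ from the conditional law, given $X^i_0$, of an optimal coupling of $\mu^n_0$ and $m$. The last draw, of $\nu_K$ and the $D^i_K$, plays no role in the strategies. For the analysis we make it with an extra independent variable. In case (b) the strategies of the other players do not use the variables of player $1$, and for the analysis we define these with her true noise $W^1$.

The chain $(\nu_k)$ is independent of the initial states, of the $e^i_k$ and of the individual draws. Induction on $k$, with the second fact above, therefore gives the following. In case (a), given $\nu_K$, the $\zeta^i_K$ are i.i.d.\ with law $\nu_K$. Each $(\nu_K,\zeta^i_K)$ then has the same law as in the plan, so it satisfies \eqref{eq:E1} and \eqref{eq:E2}. In case (b) the $\zeta^i_K$ are independent and the average of their laws is $\nu_K$, so \eqref{eq:E1} holds in mean square on average over $i$. In both cases the empirical measure $\hat m^n_k$ of $(x^i_k)_i$ has conditional mean $m_k$. The law of large numbers and uniform integrability give $\E\,d_W(\hat m^n_k,m_k)^2\to0$.

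\emph{Step 3: the states follow the plan.} Let $\rho^i_k=\E|X^i_{t_k}-x^i_k|^2$, and let $\bar\rho_k$ be the average over $i$. Subtract \eqref{eq:E1} from \eqref{eq:X}. The idle intervals have total length $T/L$, so in case (a) the Lipschitz bounds and Lemma \ref{lem:est}(i) give
\[
\rho^i_k\le o_\varepsilon(1)+Ch\sum_{l<k}\big(\rho^i_l+\E\,d_W(\mu^n_{t_l},m_l)^2\big),\qquad\E\,d_W(\mu^n_{t_l},m_l)^2\le2\bar\rho_l+o_\varepsilon(1).
\]
In case (b) the same inequalities hold after averaging over $i$. There, for player $1$, we use the boundedness of $\bar b$ and $\beta$ in place of the Lipschitz bounds, which adds $O(1/n)$ to the average. Gronwall's lemma, first for $\bar\rho_k$ and then for $\rho^i_k$, yields
\begin{equation}\label{eq:close}
d_W(\mu^n_{t_k},m_k)\approx0\quad\text{in both cases},\qquad X^i_{t_k}\approx x^i_k\quad\text{in case (a)}.
\end{equation}
This proves (b).

In case (a), $(m_k)_k$ has the law of $(\mu_{t_k})_k$. With Lemma \ref{lem:est}(iii), this identifies the limit of $\mu^n$. Let $\cC^i_t$ be the cost that player $i$ pays from time $t$ on. Since $y_K=g(x_K,m_K)$, relations \eqref{eq:E2} and \eqref{eq:close} give
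\begin{equation}\label{eq:cost}
\cC^i_0\approx\hat M^i_K.
\end{equation}
As $\E\hat M^i_K=\E Y_0$, the costs converge.
\end{proof}

\subsection{The threat function}
Consider the zero-sum game in which player $1$ minimizes her cost and all the others maximize it. Let $\bx+_j\ell$ denote $\bx$ with $\ell$ added to its $j$-th coordinate, and set
\[
\cL^j_aw(\bx)=\bar b(x^j,\mu^\bx,a)\cdot D_jw(\bx)+\lambda\big[w(\bx+_j\beta(x^j,\mu^\bx,a))-w(\bx)\big].
\]
The Isaacs equation of this game is
\begin{equation}\label{eq:Isaacs}
\partial_tw+\tfrac12\Delta w+\min_a\big\{f(x^1,\mu^\bx,a)+\cL^1_aw\big\}+\sum_{j\ge2}\max_a\cL^j_aw=0,\qquad w(T,\bx)=g(x^1,\mu^\bx).
\end{equation}
Its nonlinear term is a Lipschitz map from $W^{1,\infty}$ to $L^\infty$. Duhamel's formula and a contraction argument give a unique bounded solution $w^n$ with bounded gradient, continuous up to time $T$. The gradient is H\"older continuous before $T$, so $w^n$ is $C^{1,2}$ there by the interior Schauder estimates. The same argument applies to the one-player equations used below.

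Choose Borel feedbacks attaining the minimum and the maxima in \eqref{eq:Isaacs}. We call them the \emph{defence} and the \emph{punishment}. By It\^o's formula, the process
\begin{equation}\label{eq:verif}
w^n(t,X^1_t,\dots,X^n_t)+\int_0^tf(X^1_s,\mu^n_s,\gamma^1_s)\,ds
\end{equation}
is a supermartingale while player $1$ uses the defence, whatever the others do. It is a submartingale while the others use the punishment, whatever player $1$ does.

\begin{proposition}\label{prop:V}
The limit \eqref{eq:V} exists. The function $V$ is bounded, Lipschitz in $(x,m)$ and $\frac12$-H\"older in $t$. Moreover $w^n(t,\bx)-V(t,x^1,\mu^\bx)\to0$, uniformly in $t$ and in the configurations $\bx$ for which $(x^1,\mu^\bx)$ lies in a given compact subset of $\R^d\times\cP$.
\end{proposition}

\begin{proof}
\emph{Step 1: the operators.} Let $v$ have Lipschitz constants $(\ell_1,\ell_2)$ in $(x,m)$. Given a deterministic plan started from $m$, start another one from $\tilde m$ with the same noise and control, the initial states being optimally coupled. Gronwall's lemma gives $d_W(\mu_h,\tilde\mu_h)\le e^{Ch}d_W(m,\tilde m)$. So $\sS_hv$ has constants $(\ell_1,e^{Ch}\ell_2)$.

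Two frozen dynamics with the same noise and control satisfy
\[
\E|X_s-\tilde X_s|\le e^{Cs}\big(|x-\tilde x|+Cs\,d_W(m,\tilde m)\big).
\]
So $\sI_hv$ has constants $(e^{Ch}(\ell_1+Ch),\ \ell_2+Ch(1+\ell_1))$. Hence the functions obtained from $g$ by applying each operator at most $T/h$ times are uniformly bounded and uniformly Lipschitz. From now on $v$ is such a function.

Both operators are monotone and commute with the addition of constants, so they are nonexpansive in the uniform norm. By Lemma \ref{lem:est}, each moves $v$ by at most $C\sqrt h$. Since $(\sI_h\sS_h)^k=\sI_h(\sS_h\sI_h)^{k-1}\sS_h$, it follows that
\begin{equation}\label{eq:order}
\|(\sI_h\sS_h)^kg-(\sS_h\sI_h)^kg\|_\infty\le C\sqrt h\qquad(kh\le T).
\end{equation}

Fix $m$. The function $(s,x)\mapsto\sI_{h-s}v(x,m)$ is the classical solution of the one-player Bellman equation with frozen measure $m$, and its gradient is bounded by $C$. Apply It\^o's formula to it along a state $X$ which starts from $x$ and is driven by some adapted flow $\mu'$ instead of $m$. For every control we obtain
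\begin{equation}\label{eq:frozen}
\E\Big[\int_0^hf(X_s,\mu'_s,\gamma_s)\,ds+v(X_h,m)\Big]\ge\sI_hv(x,m)-C\,\E\int_0^hd_W(\mu'_s,m)\,ds.
\end{equation}
For the minimizing feedback of that Bellman equation the opposite inequality holds, with $+C$ in place of $-C$.

\emph{Step 2: upper bound.} Consider all sequences of configurations, along any subsequence of integers, such that $(x^{n,1},\mu^{\bx^n})\to(x,m)$. Let $\overline w(t,x,m)$ and $\underline w(t,x,m)$ be the largest and the smallest limit point of $w^n(t,\bx^n)$ over these sequences. Both equal $g$ at time $T$. We claim that
\begin{equation}\label{eq:up}
\overline w(t+h,\cdot)\le v+\kappa\quad\Longrightarrow\quad\overline w(t,\cdot)\le\sI_h\sS_hv+\kappa+Ch^{3/2},
\end{equation}
for any constant $\kappa$. We may take $\kappa=0$.

Start the game from $\bx^n$ at time $t$, and measure time from $t$. Let players $2,\dots,n$ use the punishment, and let player $1$ use the minimizing feedback for $\sI_h\sS_hv(\cdot,m)$. The hypothesis implies that $(w^n(t+h,\cdot)-v)^+\to0$ uniformly on compact sets. So the submartingale property of \eqref{eq:verif} and Lemma \ref{lem:est}(ii) give
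\[
w^n(t,\bx^n)\le\E\Big[\int_0^hf(X^1_s,\mu^n_s,\gamma^1_s)\,ds+v(X^1_h,\mu^n_h)\Big]+o(1).
\]
By Proposition \ref{prop:comp}, every limit law of $\mu^n_h$ is carried by the closure of $\cR_h(m)$. We may therefore replace $v(X^1_h,\mu^n_h)$ by $\sS_hv(X^1_h,m)$ in this inequality. Moreover $\E\,d_W(\mu^n_s,m)\le C\sqrt h+o(1)$. The opposite form of \eqref{eq:frozen} now proves \eqref{eq:up}.

\emph{Step 3: lower bound.} Similarly, we claim that
\begin{equation}\label{eq:low}
\underline w(t+h,\cdot)\ge v-\kappa\quad\Longrightarrow\quad\underline w(t,\cdot)\ge\sS_h\sI_hv-\kappa-Ch^{3/2}.
\end{equation}
Again take $\kappa=0$. Fix $m'\in\cR_h(m)$. Let players $2,\dots,n$ steer $\mu^n_h$ to $m'$ as in Proposition \ref{prop:impl}(b), and let player $1$ use the defence. Then
\[
w^n(t,\bx^n)\ge\E\Big[\int_0^hf(X^1_s,\mu^n_s,\gamma^1_s)\,ds+v(X^1_h,m')\Big]-o(1)\ge\sI_hv(x,m')-Ch^{3/2}-o(1).
\]
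The last step uses \eqref{eq:frozen} with $m'$ in place of $m$, and $d_W(m,m')\le C\sqrt h$. Taking the supremum over $m'$ proves \eqref{eq:low}.

\emph{Step 4: conclusion.} Iterating these two implications with $h=(T-t)/k$ gives
\[
(\sS_h\sI_h)^kg-C\sqrt h\le\underline w(t,\cdot)\le\overline w(t,\cdot)\le(\sI_h\sS_h)^kg+C\sqrt h.
\]
By \eqref{eq:order}, the limit \eqref{eq:V} exists and equals both $\underline w$ and $\overline w$. It inherits the bounds of Step 1.

Finally, $w^n(t,\bx)$ is the value of the zero-sum game with horizon $T-t$. By Lemma \ref{lem:est}(i), changing the horizon by $\delta$ changes the cost of any profile by at most $C\sqrt\delta$. So the $w^n$ are $\frac12$-H\"older in time, uniformly in $n$. Hence so is $V$, and the convergence is uniform in $t$.
\end{proof}

\subsection{The incentive constraint}
Fix a profile $\gamma$ in $G_n$, and let $Y^i_t=\E[\cC^i_t\mid\cF_t]$. By the representation property,
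\begin{equation}\label{eq:Yi}
dY^i_t=-f(X^i_t,\mu^n_t,\gamma^i_t)\,dt+Z^i_t\cdot dW^i_t+U^i_t\,d\widetilde N^i_t+dR^i_t,
\end{equation}
where $R^i$ is a sum of integrals against the noises of the other players. We define the \emph{defect} of player $i$ by
\[
\Delta^i(\gamma)=\E\int_0^T\Gamma^i_t\,dt,\qquad\Gamma^i_t=\Gamma(t,X^i_{t-},\mu^n_{t-},\gamma^i_t,Y^i_{t-}+U^i_t,Z^i_t).
\]
Since the costs are bounded, $\E\int_0^T(|Z^i_t|^2+|U^i_t|^2)\,dt\le C$. Hence $\E\int_0^T(\Gamma^i_t)^2\,dt\le C$.

\begin{proposition}\label{prop:oneshot}
There is a sequence $\delta_n\to0$ with the following properties.
\begin{enumerate}
\item[(a)] If $\gamma$ is an $\varepsilon$-Nash equilibrium of $G_n$, then for all $i$ and all $k\ge1$,
\[
\Delta^i(\gamma)\le Ck(\varepsilon+\delta_n)^{1/2}+C\,P(N^1_T\ge k)^{1/2}.
\]
\item[(b)] For every profile $\gamma$ there is an $\varepsilon$-Nash equilibrium with the same law of states and actions, where $\varepsilon=C\max_i\Delta^i(\gamma)^{1/2}+\delta_n$.
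\end{enumerate}
\end{proposition}

\begin{proof}
By symmetry we consider player $1$, and we drop her index from $Y$, $Z$ and $U$. The symbols $X^j,\mu^n,\gamma^j$ denote the processes generated by $\gamma$ on the reference space. Let
\[
H_t(a)=H(X^1_{t-},\mu^n_{t-},a,Z_t),\qquad V_t(a)=V\big(t,X^1_{t-}+\beta(X^1_{t-},\mu^n_{t-},a),\mu^n_{t-}\big).
\]

\emph{Step 1: the gain from a deviation.} Let $\eta$ be a predictable action process. Let $\cD$ be a predictable set outside which $\eta$ and $\gamma^1$ have the same jump control. Let $\tau$ be the first ring of $N^1$ in $\cD$, with $\tau=\infty$ if there is none. Consider a profile $\gamma'$ in which, up to and including $\tau$, player $1$ plays $\eta$ and the others follow $\gamma$. Denote its states and its probability by $X'$ and $P'$.

By induction over the rings, $X'=X$ on $[0,\tau)$. On $\cF_{\tau\wedge T}$, the density of $P'$ with respect to $P^\gamma$ is
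\[
\Xi=\mathcal E\Big(\int_0^\cdot\big(\bar b(X^1_t,\mu^n_t,\eta_t)-\bar b(X^1_t,\mu^n_t,\gamma^1_t)\big)\cdot dW^1_t\Big)_{\tau\wedge T}.
\]
Its moments of any fixed order, positive or negative, are bounded independently of $n$.

Let $\Phi$ be the conditional expectation under $P'$, given $\cF_\tau$, of the cost that player $1$ pays after $\tau$. In \eqref{eq:Yi} stopped at $\tau$, only $W^1$ acquires a drift under $P'$. The martingale terms are true martingales, because $Y$ is bounded and $\int|Z|\,dt$ is $P'$-integrable. Taking expectations gives
\begin{equation}\label{eq:gain}
J^1(\gamma)-J^1(\gamma')=\E'\Big[\int_0^{\tau\wedge T}\big(H_t(\gamma^1_t)-H_t(\eta_t)\big)\,dt+\one_{\tau\le T}(Y_\tau-\Phi)\Big].
\end{equation}
At a ring of $N^1$ we have $Y_\tau=Y_{\tau-}+U_\tau$, and $N^1$ has rate $\lambda$ under $P'$. So if $\Phi$ is replaced by $V_\tau(\eta_\tau)$, the right-hand side of \eqref{eq:gain} becomes
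\begin{equation}\label{eq:rate}
\E'\int_0^{\tau\wedge T}\Big(H_t(\gamma^1_t)-H_t(\eta_t)+\lambda\one_\cD(t)\big(Y_{t-}+U_t-V_t(\eta_t)\big)\Big)\,dt.
\end{equation}
The jump at $\tau$ moves the empirical measure by at most $C/\sqrt n$. Proposition \ref{prop:V} and Lemma \ref{lem:est}(ii) therefore give a sequence $\delta_n\to0$, independent of all our choices, such that
\begin{equation}\label{eq:delta}
\E'\big[\one_{\tau\le T}\,|w^n(\tau,X'_\tau)-V_\tau(\eta_\tau)|\big]\le\delta_n.
\end{equation}

\emph{Step 2: proof of (a).} Let $\sigma_j$ be the minimum of $T$ and the $j$-th ring of $N^1$, with $\sigma_0=0$. Fix $j$. Outside $(\sigma_j,\sigma_{j+1}]$, take $\eta=\gamma^1$ and leave these times out of $\cD$. Inside this interval, if $\Gamma_0\ge\Gamma_1$, let $\eta_t$ attain the minimum in $\Gamma_0$ and leave $t$ out of $\cD$. Otherwise, let $\eta_t$ attain the minimum in $\Gamma_1$ and put $t$ in $\cD$. Measurable selection makes these choices predictable.

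Let player $1$ use $\eta$ up to $\tau$ and the defence afterwards, while the others keep their strategies. Then $\Phi\le w^n(\tau,X'_\tau)$. Since $\tau\ge\sigma_{j+1}$, the quantity \eqref{eq:rate} equals $\E'F_j$, where $F_j=\int_{\sigma_j}^{\sigma_{j+1}}\Gamma^1_t\,dt$ and $\Gamma^1_t$ is the integrand of $\Delta^1(\gamma)$. The Nash property, \eqref{eq:gain} and \eqref{eq:delta} give $\E'F_j\le\varepsilon+\delta_n$. By the Cauchy--Schwarz inequality,
\[
\E F_j\le(\E[\Xi F_j])^{1/2}\,(\E[\Xi^{-1}F_j])^{1/2}\le C(\varepsilon+\delta_n)^{1/2}.
\]
We sum over $j<k$. The remainder $\E\int_{\sigma_k}^T\Gamma^1_t\,dt$ is at most $C\,P(N^1_T\ge k)^{1/2}$.

\emph{Step 3: proof of (b).} Modify $\gamma$ as follows. The players follow $\gamma$ until the first ring at which the jump of some player $i$ differs from the one that $\gamma^i$ prescribes. After that ring, the others use the punishment against $i$. If nobody deviates, this ring never comes, so the outcome is unchanged.

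Let player $1$ deviate from the modified profile, and let $\eta$ be her action process. Let $\cD$ be the set where the jump controls of $\eta$ and $\gamma^1$ differ. By Assumption \ref{ass}(3), the punishment starts exactly at $\tau$. Hence $\Phi\ge w^n(\tau,X'_\tau)$. The integrand in \eqref{eq:rate} is at most $\Gamma_0$ outside $\cD$ and at most $\Gamma_1$ on $\cD$. With $F=\int_0^{\tau\wedge T}\Gamma^1_t\,dt$, her gain is therefore at most
\[
\E[\Xi F]+\delta_n\le(\E F)^{1/2}(\E[\Xi^2F])^{1/2}+\delta_n\le C\Delta^1(\gamma)^{1/2}+\delta_n.\qedhere
\]
\end{proof}

It remains to follow the defect through the two passages. The difficulty in the first one is that the processes $Z^i$ and $U^i$ need not converge. We avoid them by using \eqref{eq:dual}.

\begin{proposition}\label{prop:defect}
Let the initial states be i.i.d.\ with law $\chi$.
\begin{enumerate}
\item[(a)] If $\frac1n\sum_i\Delta^i(\gamma^n)\to0$, the plan constructed in Proposition \ref{prop:comp} is a monitored equilibrium.
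\item[(b)] If the plan in Proposition \ref{prop:impl}(a) is a monitored equilibrium, the profiles can be chosen so that, in addition, $\max_i\Delta^i(\gamma^n)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consider pairs $(\pi,\iota)$ of two kinds. Either $\pi(\alpha,c)=(\alpha',c)$ for a fixed $\alpha'$ and $\iota=0$, or $\pi$ is a constant map from $A$ to $A$ and $\iota=1$. Omitting the arguments $(x,m)$ of the coefficients, set
\[
\Gamma^{\pi,\iota}=H(a,z)-H(\pi(a),z)+\iota\lambda\big(y-V(t,x+\beta(\pi(a)),m)\big).
\]
Then $\Gamma$ is the supremum of the $\Gamma^{\pi,\iota}$, and countably many pairs suffice.

We work on the limit space of Proposition \ref{prop:comp}, before the enlargement of its Step 4. Let $Z(r,a)$ and $U(r,a)$ be the Kunita--Watanabe integrands of $Y$ against $M$ and $\Pi-\lambda\Lambda$. Take
\[
\theta(r,a)=\psi(Q_{\le s},\omega_{\le s})\,\one_{(s,t]}(r)\,\varphi(a),
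\]
where $\psi\ge0$ is bounded and continuous and $\varphi\ge0$ is Lipschitz. Evaluate $\Gamma^{\pi,\iota}$ at $(r,X_{r-},\mu_r,a,Y_{r-}+U,Z)$. The identities \eqref{eq:dual}, written for $M$ and $\Pi$, give
\begin{multline}\label{eq:test}
\E\iint\theta\,\Gamma^{\pi,\iota}\,d\Lambda=\E\Big[\iint\theta\,\big(f(a)-f(\pi(a))-\iota\lambda V(r,X_r+\beta(\pi(a)),\mu_r)\big)\,d\Lambda\\
+\cC_0\iint\theta\,\big(\bar b(a)-\bar b(\pi(a))\big)\cdot dM+\iota\iint\theta\,\cC_r\,d\Pi\Big].
\end{multline}
The same identity holds in $G_n$ for each player $i$, with $(Q^n,\omega^i,\mu^n)$ and the decomposition \eqref{eq:Yi}. There its left-hand side is at most $\|\theta\|_\infty\Delta^i(\gamma^n)$.

Average over $i$. By Step 3 of Proposition \ref{prop:comp}, the variable on the right-hand side converges in law. For its last term we also freeze $r\mapsto\cC_r$ on a grid, which is allowed because this map has Lipschitz constant $\|f\|_\infty$. The second moments are bounded, so the expectations converge. Thus \eqref{eq:test} is nonpositive in the limit.

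The functions $\theta$ approximate the indicators of predictable rectangles. So $\Gamma^{\pi,\iota}\le0$, and then $\Gamma=0$, almost everywhere for $P\otimes\Lambda$.

The randomness added in Step 4 is independent of the limit space. Hence $Y$ is unchanged, and its orthogonal part stays orthogonal to the integrals against $M$, $W'$ and $\widetilde N$. The integrands in \eqref{eq:Y} are therefore $Z(t,\gamma_t(u))$ and $U(t,\gamma_t(u))$. This is the condition of Definition \ref{def:me}.

(b) We use the notation of Proposition \ref{prop:impl}. Since $Y$ is bounded and c\`adl\`ag, its step approximation $(y_k)$ converges in $L^2(P\otimes dt)$. By \eqref{eq:Gamma} and the equilibrium condition,
\begin{equation}\label{eq:E3}
\sum_k\sum_{j\ge1}\frac hL\,\E\,\Gamma(t_k,x_k,m_k,\hat a_{kj},y_k+\hat U_{kj},\hat Z_{kj})=o_\varepsilon(1).
\end{equation}
The variables of player $i$ have the same law, so they also satisfy \eqref{eq:E3}.

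In the game, the conditional law of $r^i_k$ given $\cF_{t_{k+1}}$ depends only on $(\nu_k,\zeta^i_k,e^i_k)$. By the third fact in Step 1 of Proposition \ref{prop:impl}, its mean is zero. Let $\hat Z^i_t$ and $\hat U^i_t$ equal $\hat Z^i_{kj}$ and $\hat U^i_{kj}$ on the $j$-th active interval of step $k$. For every active time $t$ in step $k$, we then have
\begin{equation}\label{eq:mart}
\E[\hat M^i_K\mid\cF_t]=\hat M^i_k+\int_{t_k+h/L}^t\big(\hat Z^i_s\cdot dW^i_s+\hat U^i_s\,d\widetilde N^i_s\big).
\end{equation}
Compare this martingale with $\E[\cC^i_0\mid\cF_t]=Y^i_t+\int_0^tf\,ds$. By It\^o's isometry and \eqref{eq:cost},
\[
\E\int_{\text{active}}\big(|Z^i_t-\hat Z^i_t|^2+\lambda|U^i_t-\hat U^i_t|^2\big)\,dt\le\E|\cC^i_0-\hat M^i_K|^2=o_\varepsilon(1).
\]
The mean square of the last integral in \eqref{eq:mart}, integrated over all active times, is at most $Ch$. So \eqref{eq:E2}, \eqref{eq:close} and \eqref{eq:cost} show that $Y^i_t-y^i_k$ is $o_\varepsilon(1)$ in $L^2(P\otimes dt)$ on the active times.

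By \eqref{eq:Gamma}, \eqref{eq:close} and \eqref{eq:E3}, the active times contribute $o_\varepsilon(1)$ to $\Delta^i$. The idle times have total length $T/L$, so they contribute at most $C/\sqrt L$. This last bound accounts for any influence of player $n$ on the draws. Thus $\max_i\Delta^i=o_\varepsilon(1)$, and we let $\varepsilon$ tend to $0$ slowly with $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) In Proposition \ref{prop:oneshot}(a), let $n\to\infty$ and then $k\to\infty$. This gives $\max_i\Delta^i(\gamma^n)\to0$. Proposition \ref{prop:comp} provides the subsequence and the limit plan, which is a monitored equilibrium by Proposition \ref{prop:defect}(a).

(b) Propositions \ref{prop:impl}(a) and \ref{prop:defect}(b) give profiles with the required limits and with $\max_i\Delta^i\to0$. Proposition \ref{prop:oneshot}(b) turns them into $\varepsilon_n$-Nash equilibria with the same outcomes and with $\varepsilon_n\to0$.
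\end{proof}

\begin{remark}
Suppose that $A_1$ is a singleton. Then the set $\cD$ in the proof of Proposition \ref{prop:oneshot}(b) is empty, and the theorem holds with $\Gamma_0$ in place of $\Gamma$. The condition $\Gamma_0=0$ is the usual optimality condition in the weak formulation of drift control. For bounded Lipschitz data, this is the description of the limit by weak MFG solutions found in \cite{Lacker20,LLF,Djete}.
\end{remark}

\section{Monitored equilibria and mean-field game solutions}\label{sec:mfg}

Consider a deterministic plan started from $\chi$. The value function $q$ of a player who takes its flow $\mu$ as given is the classical solution of
\begin{equation}\label{eq:HJB}
\partial_tq+\tfrac12\Delta q-\lambda q+\min_a\big\{H(x,\mu_t,a,Dq)+\lambda q(t,x+\beta(x,\mu_t,a))\big\}=0,\qquad q(T,\cdot)=g(\cdot,\mu_T).
\end{equation}
The plan is a (relaxed) \emph{MFG solution} if $\E Y_0=\E q(0,X_0)$. The next result shows that all these solutions are limits of $\varepsilon_n$-Nash equilibria, whether or not they have a regular feedback. It also bounds how far the other deterministic limits are from being optimal.

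\begin{proposition}\label{prop:mfg}
Let Assumption \ref{ass} hold. For a deterministic plan started from $\chi$, we have $q(t,x)\le V(t,x,\mu_t)$ for all $(t,x)$. If the plan is an MFG solution, it is a monitored equilibrium. If it is a monitored equilibrium, then
\[
0\le Y_t-q(t,X_t)\le\lambda\int_t^T\sup_x\big(V(s,x,\mu_s)-q(s,x)\big)\,ds.
\]
\end{proposition}

\begin{proof}
Let $v$ be as in the proof of Proposition \ref{prop:V}, and suppose that $q(t+h,\cdot)\le v(\cdot,\mu_{t+h})+\kappa$. Dynamic programming, the opposite form of \eqref{eq:frozen} and the inclusion $\mu_{t+h}\in\cR_h(\mu_t)$ give
\[
q(t,\cdot)\le\sI_hv(\cdot,\mu_{t+h})+\kappa+Ch^{3/2}\le\sS_h\sI_hv(\cdot,\mu_t)+\kappa+Ch^{3/2}.
\]
Iterating and letting $h\to0$, we obtain $q\le V$.

Let $\rho_t(u)\ge0$ be the excess over the minimum in \eqref{eq:HJB} of the expression in braces, at $x=X_t$ and $a=\gamma_t(u)$. By It\^o's formula, $Y^\circ_t=Y_t-q(t,X_t)$ vanishes at $T$ and has drift $-\int\rho_t(u)\,du$. Hence $Y^\circ\ge0$. Its integrands against $W$ and $\widetilde N$ are
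\[
Z^\circ=Z-Dq(t,X_t),\qquad U^\circ=U-q(t,X_{t-}+\beta(\gamma))+q(t,X_{t-}).
\]

For an MFG solution, $\rho$ and $Y^\circ$ vanish. Then $Z=Dq$ and $Y+U=q(t,X+\beta(\gamma))$ almost everywhere. The equality $\rho=0$ gives $\Gamma_0=0$, and together with $q\le V$ it gives $\Gamma_1\le0$.

For a monitored equilibrium, test $\Gamma_1\le0$ with a predictable minimizer $a'$ in \eqref{eq:HJB}. This yields
\[
\rho\le\big(\bar b(a')-\bar b(\gamma)\big)\cdot Z^\circ-\lambda(Y^\circ+U^\circ)+\lambda\sup_x(V-q).
\]
As in \eqref{eq:dual}, $Y^\circ\ge0$ implies $Y^\circ+U^\circ\ge0$ almost everywhere. Change the probability so that $W$ has the bounded drift $\bar b(a')-\bar b(\gamma)$. Then $Y^\circ_t+\lambda\int_0^t\sup_x(V-q)\,ds$ is a submartingale, which gives the upper bound.
\end{proof}

We end with an example in the spirit of the interbank model of \cite{BCDP2}. Each player prefers to take large jumps, and all of them pay for the dispersion of the population. Let $d=1$, let $A_0$ be a singleton, and identify $A$ with $A_1=[-1,1]$. Write $|m|^2=\int x^2\,m(dx)$, and take
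\[
b=0,\qquad\beta=a,\qquad f=(1-a^2)^r,\qquad g=\kappa\min(|m|^2,K).
\]
Here $r\ge1$, $0<\kappa\lambda\le1$ and $K\ge|\chi|^2+(1+\lambda)T$. Assumption \ref{ass} holds. For every $r$, the MFG solutions are the deterministic plans with $|\gamma|=1$ almost everywhere. They all have the cost $J_*=\kappa(|\chi|^2+(1+\lambda)T)$.

\begin{proposition}\label{prop:ex}
For a plan in this game, set $p(t)=\E\int(1-\gamma_t(u)^2)\,du$.
\begin{enumerate}
\item[(a)] If $r=1$, every monitored equilibrium has $|\gamma|=1$ almost everywhere. The average cost of any sequence of $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$ converges to $J_*$.
\item[(b)] If $r>1$, every monitored equilibrium satisfies
\[
p(t)^{r-1}\le\kappa\lambda^2\,\frac{r-1}r\,(T-t)\quad\text{for a.e.\ }t,
\]
and there is a deterministic one with
\[
p(t)^{r-1}=\kappa\lambda\big(1-e^{-\lambda(r-1)(T-t)/r}\big).
\]
Its flow is not that of an MFG solution. It is a limit of $\varepsilon_n$-Nash equilibria in which the cost of every player tends to $J_*-p(0)^r/\lambda<J_*$.
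\end{enumerate}
\end{proposition}

\begin{proof}
In any plan, $X$ is a martingale for $(\cF_t\vee\cG_T)$. Therefore
\[
|\mu_t|^2=|\mu_0|^2+\int_0^t\Big(1+\lambda\,\E\Big[\int\gamma_s(u)^2\,du\Bigm|\cG_T\Big]\Big)\,ds.
\]
The operator $\sI_h$ fixes the functions that do not depend on $x$. So \eqref{eq:V} gives
\[
V(t,x,m)=\kappa\min\big(|m|^2+(1+\lambda)(T-t),K\big).
\]
The truncation is inactive along plans started from $\chi$, and $\E V(t,X_t,\mu_t)-\E g(\mu_T)=\kappa\lambda\int_t^Tp(s)\,ds$.

Consider a monitored equilibrium. Test $\Gamma_1\le0$ with the action $a'\in\{-1,1\}$ such that $a'Z=|Z|$. Since $\bar b(a)=-\lambda a$, we get
\[
(1-\gamma^2)^r\le\lambda(V-Y-U).
\]
Moreover $\cC_t\ge g(\mu_T)$, and $\mu_T$ is independent of $N$. So \eqref{eq:dual} gives $\E\int(Y_t+U_t(u))\,du\ge\E g(\mu_T)$ for almost every $t$. By Jensen's inequality,
\[
p(t)^r\le\kappa\lambda^2\int_t^Tp(s)\,ds\quad\text{for a.e.\ }t.
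\]
For $r=1$, Gronwall's lemma gives $p=0$, and (a) follows from Theorem \ref{thm:main}(a). For $r>1$, integrating this differential inequality gives the upper bound in (b).

Now let $p$ be the explicit function in (b), which takes values in $[0,1]$. Consider the deterministic plan with $\gamma_t=\sqrt{1-p(t)}$. Then $Y$ is deterministic, $Z=U=0$, and
\[
V-Y_t=\int_t^T(\kappa\lambda p-p^r)\,ds.
\]
The functions $p^r$ and $\lambda(V-Y)$ vanish at $T$ and have the same derivative, so they are equal. This says that $\Gamma_1=0$, and $\Gamma_0=0$ because $A_0$ is a singleton. The plan is therefore a monitored equilibrium, with $Y_0=J_*-p(0)^r/\lambda$. Its terminal second moment is smaller than that of the MFG solutions. Theorem \ref{thm:main}(b) concludes the proof.
\end{proof}

\end{document}
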